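# Indirect Inference Without a Regular Auxiliary Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect inference can recover asymptotic normality from a constrained auxiliary estimator by using derivatives of the auxiliary criterion. We show that a comparable repair exists when the estimator is a black box. We consider smooth, geometrically mixing latent Markov models whose consecutive states have bounded common information. Fix a tolerance $\varepsilon$. For all large $T$, any uniformly $\sqrt T$-consistent estimator can be converted into a randomized indirect inference estimator whose studentized error is within $\varepsilon$ of standard normal at every parameter value, including the boundary. Averaged over sufficiently large $T^{-1/2}$-neighborhoods, the original error is, within $\varepsilon$, the new Gaussian error plus conditionally independent noise. The conversion calls the simulator and the original estimator a number of times that depends neither on $T$ nor on the dimension of the observations. Our bound on this number is not explicit. It is polynomial in $1/\varepsilon$ for statistics that are insensitive to overwriting a bounded number of observations. Two examples show that the underlying comparison of information fails if either the averaging or the bound on common information is dropped.

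## 1 Introduction

Indirect inference (I-I), due to Smith (1993), Gourieroux, Monfort and Renault (1993) and Gallant and Tauchen (1996), estimates a model by comparing a statistic across observed and simulated data. Its standard theory needs that statistic to be asymptotically Gaussian. An estimator computed under inequality constraints loses this property near the boundary (Andrews, 1999).

Calzolari, Fiorentini and Sentana (2004) restore normality by also matching the Kuhn–Tucker multipliers. Frazier and Renault (2020) (hereafter, FR) explain why this works. One Newton step from the constrained estimator gives a feasible unconstrained (FUNC) estimator, which is asymptotically Gaussian and carries the information that was being matched; see also Ketz (2018). The repair requires:

(i) a smooth auxiliary criterion whose derivatives are available;

(ii) an identified pseudo-true value;

(iii) a nonsingular limiting Hessian.

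The last two requirements fail for a GARCH(1,1) auxiliary model whose ARCH coefficient is zero. The first may fail for the output of a pretest, a model search or a trained network. This raises the question behind the result of FR: can an irregular procedure extract information that no Gaussian statistic of comparable cost can extract? We show that, for a large class of latent dynamic models, it cannot, except on a small proportion of each sufficiently large local neighborhood.

Our first contribution is a counterpart of FUNC for an arbitrary finite-valued statistic (Theorem 1). We insert blocks of observed data into simulated samples, record how the statistic responds, and base I-I on these responses. Nothing is assumed about the behavior of the statistic on such spliced samples. It may detect the splices and return misleading values.

Our second contribution is the consequence for estimation (Theorem 2). Every uniformly $\sqrt T$-consistent estimator is matched, in locally averaged risk and up to any tolerance, by an I-I estimator with uniformly valid Wald regions. This is a convolution theorem in the sense of Hájek (1970), in which the Gaussian factor can be computed from the estimator being assessed.

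Our third contribution concerns the cost and the limits of the method. For statistics that tolerate a bounded number of overwritten observations, there is no exceptional set and the cost is polynomial (Theorem 3). In general the exceptional set cannot be removed, and neither can our restriction on dependence (Proposition 3).

These results differ from efficiency theorems based on growing auxiliary models (Gallant and Long, 1997; Nickl and Pötscher, 2010; Kaji, Manresa and Pouliot, 2023). Those theorems reach the Cramér–Rao bound when an approximating class is rich enough for the model at hand. Our bounds are uniform over models, and no such bound is possible with the Cramér–Rao benchmark (Section 4).

The closest statistical precedent is Klaassen (1987), who recovers the influence function of an estimator that is assumed to be locally asymptotically linear, with independent data. Averaging subsample estimates can also produce normality, but may worsen local risk (Banerjee, Durot and Sen, 2019). In complexity theory, Marcussen, Putterman and Vadhan (2025) and Dwork and Tankala (2025) characterize efficient tests between two product distributions. They build on the boosting argument of Trevisan, Tulsiani and Vadhan (2009), which we adapt for Theorem 3. With latent dynamics and an arbitrary statistic that argument is unavailable, because a spliced sample is not a draw from the model. The main new step in its place is a uniform convergence theorem for Fisher information (Proposition 2).

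Section 2 gives the assumptions and two preliminary results. Section 3 presents the estimators, Section 4 the examples, and Section 5 concludes. Proofs are in the appendix.

## 2 Arbitrary Auxiliary Statistics

We observe $y_1,\dots,y_T$. Fix a constant $K\ge1$. The following assumptions are required for every $\theta\in\Theta$.

**Assumption A0:** $\Theta\subset\mathbb R^d$ is a closed cube with side between 1 and 2. Under $P_\theta$, $(z_t)$ is a stationary Markov chain on a standard Borel space, and $y_t$ is a fixed measurable function of $z_t$.

**Assumption A1:** Relative to a measure and a kernel that are free of $\theta$, the chain has positive stationary and transition densities $\pi_\theta$ and $q_\theta$, twice continuously differentiable in $\theta$. For each $t$, the density $p_\theta$ of $(z_1,\dots,z_t)$ satisfies
$$\|\nabla p_\theta/p_\theta\|_{L^4(P_\theta)}\le K\sqrt t,\qquad \|\nabla^2p_\theta/p_\theta\|_{L^2(P_\theta)}\le K^2t .$$

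**Assumption A2:** For $g\ge1$, the law of $(z_0,z_g)$ is within $Ke^{-g/K}$ in total variation of the product of its marginals.

**Assumption A3:** On an extension of the probability space there is a variable $\zeta$ such that $z_0$ and $z_1$ are independent given $\zeta$, and the mutual information satisfies $I(\zeta;(z_0,z_1))\le K$.

Assumption A1 concerns the complete-data likelihood, which is usually explicit. Assumption A3 bounds the common information of Wyner (1975), and it implies $I(z_0;z_1)\le K$.

#### Example 1: Stochastic Volatility

Let $y_t=\exp(x_t/2)e_t$ and $x_t=\alpha+\delta x_{t-1}+\sigma_vv_t$, with independent standard normal shocks. Take $z_t=(x_t,e_t)$ and a compact box with $|\delta|<1$ and $\sigma_v>0$, rescaled to a cube.

Apart from an initial term, the complete score is a sum of martingale differences with bounded moments. Burkholder's inequality and the identity $\nabla^2p/p=\nabla^2\log p+\nabla\log p\,\nabla\log p'$ give A1. Assumption A2 is standard for a Gaussian autoregression.

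For A3, write the standardized $x_0$ and $x_1$ as $\sqrt{|\delta|}\,\zeta$ and $\operatorname{sgn}(\delta)\sqrt{|\delta|}\,\zeta$ plus independent Gaussian noises, with $\zeta$ standard normal. The information is $\frac12\log\frac{1+|\delta|}{1-|\delta|}$. The value $\delta=0$, where the GARCH auxiliary model is unidentified, is allowed.

#### Example 2: Hidden Regimes

Suppose $z_t$ consists of a finite-state Markov regime and an emission drawn given that regime. Then A3 holds with $\zeta$ equal to the regime at time 0. The emissions may have any dimension and may contain further latent variables. Independent data are the case of one regime.

### 2.1 The Response of a Statistic to a Block

Let $S$ be a measurable function, defined on all sequences of $T$ observations, with at most $k$ values. Real-valued estimators will be rounded. A *call* is either one evaluation of $S$, or one simulation of a stationary path of observations of length at most $T$, at a chosen $\theta\in\Theta$. Our procedures have no other access to $S$ or to the model.

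We write $\mathcal L$ for a law and $\|\cdot\|_{TV}$ for the supremum over events. The image of a law $P$ under a Markov kernel $\kappa$ is $\kappa P$.

Fix $m$ and put $\ell=\lceil T/m\rceil$. Regard $S$ as a function of $m$ consecutive blocks $Y_1,\dots,Y_m$ of length $\ell$, which ignores coordinates beyond $T$. Let $\mathcal C\subset\Theta$ be a cube of side at most $2/\sqrt\ell$. Let $\bar P$ be the average of the laws of one block over a regular grid of $N$ points in $\mathcal C$.

Draw $B$ independent *templates*, each made of $m$ independent blocks from $\bar P$. The *response* to a block $Y$ is
$$U(Y)=\big(S(\text{template } b\text{ with its }i\text{th block replaced by }Y)\big)_{i\le m,\ b\le B}.$$
It costs $mB$ calls. Put $X_i=U(Y_i)$.

**Proposition 1:** Assume A0, A1 and A3. For $\eta>0$ there are $N$ and $B$, depending only on $(\eta,m,k,d,K)$, such that, with probability at least $1-\eta$ over the templates, some kernel $\kappa$ satisfies
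$$\sup_{\theta\in\mathcal C}\|\mathcal L_\theta(S)-\kappa\mathcal L_\theta(X_1,\dots,X_m)\|_{TV}\le\eta .$$

### 2.2 Information in Short Runs

The responses jointly retain the information in $S$. To build a Gaussian statistic, we need that information to be present in short runs of responses, over which we can average. The alphabet and the law of $X_i$ change with $m$. Limit theorems for a fixed hidden Markov model, such as Bickel and Ritov (1996), therefore do not suffice.

**Proposition 2:** Assume A0–A2 and $I(z_0;z_1)\le K$. Let $X_i$ be any finite-valued function of $z_i$, the same for all $i$. Let $e_t(\theta)$ be the trace of the Fisher information of $(X_1,\dots,X_t)$, divided by $t$. There are numbers $\eta_r\to0$, depending only on $(d,K)$, such that
$$\frac1{|\Theta|}\int_\Theta|e_m(\theta)-e_r(\theta)|\,d\theta\le\eta_r\qquad\text{for all }m\ge r .$$

The proof brackets the information by hiding or revealing the states at the ends of a run, as Birch (1962) did for entropy. At suitable run lengths, both bracketing experiments are Gaussian for most $\theta$. If their informations differed, the two end states would determine a nondegenerate Gaussian variable computed from the interior of the run. Bounded mutual information rules this out.

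## 3 Indirect Inference With(Out) Regularity

### 3.1 A Gaussian Auxiliary Statistic

Fix a trial value $\theta_*\in\Theta$ and tuning constants $\nu,N,B,B',\rho$. Set
$$\nu'=\nu+\lceil\sqrt\nu\rceil,\qquad m=\nu\nu'+1,\qquad \ell=\lceil T/m\rceil .$$
If $T\ge m^2$, the first $m-1$ blocks are observed. Partition $\Theta$ into equal cubes, called cells, with side between $1/\sqrt\ell$ and $2/\sqrt\ell$. Write $[v]_L$ for the projection of $v$ on the centered ball of radius $L$.

**Step 1.** Construct $U$ for the cell containing $\theta_*$. A *run* is a vector of $\nu$ consecutive responses.

**Step 2.** Simulate $B'$ independent runs at $\theta_*$, with empirical frequencies $\hat p_0$. For each $i\le d$, obtain $\hat p_i$ in the same way after moving coordinate $i$ of $\theta_*$ by $\tau_i/\sqrt{\nu\ell}$. Here $\tau_i=\pm1/\nu$, with the sign chosen to stay in $\Theta$. Define the auxiliary score
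$$\psi=\Big[\Big(\tfrac{2}{\tau_i}\big(\sqrt{\hat p_i/\hat p_0}-1\big)\Big)_{i\le d}\Big]_{\nu^{1/8}},$$
with $\psi=0$ where $\hat p_0=0$. Compute its mean $\hat\mu$ and covariance $\hat V$ over $B'$ new runs at $\theta_*$.

**Step 3.** Form the observed runs $G_j=(X_{(j-1)\nu'+1},\dots,X_{(j-1)\nu'+\nu})$. With an independent $\xi\sim\mathcal N(0,I_d)$, set
$$Z=\frac1{\sqrt\nu}\sum_{j=1}^{\nu}\big(\psi(G_j)-\hat\mu\big)+\rho\xi,\qquad J=\hat V+\rho^2I_d .\tag{1}$$

Steps 1 and 2, which we call *training*, do not use the data. Below, $\mathcal L_h$ is a law under $\theta=\theta_*+h/\sqrt T$, conditional on the training. Suprema are over $|h|\le M$ such that $\theta\in\Theta$.

**Theorem 1:** Let $\varepsilon\in(0,1)$ and $M,k\ge1$. There are tuning constants and numbers $a,T_0,C$, depending only on $(\varepsilon,M,k,d,K)$, with the following properties. For every model satisfying A0–A3, every $T\ge T_0$ and every $S$ with at most $k$ values, the procedure makes at most $C$ calls. Moreover:

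(i) For every $\theta_*\in\Theta$, with probability at least $1-\varepsilon$ over the training,
$$\sup_h\|\mathcal L_h(Z)-\mathcal N(Jh,J)\|_{TV}\le\varepsilon .$$

(ii) Let $\theta_*$ be uniform on any axis-parallel cube $\Omega\subset\Theta$ of side at least $a/\sqrt T$. With probability at least $1-\varepsilon$ over $\theta_*$ and the training, some kernel $\kappa$ satisfies
$$\sup_h\|\mathcal L_h(S)-\kappa\,\mathcal N(Jh,J)\|_{TV}\le\varepsilon .$$

By (i), $Z$ is approximately Gaussian with the linear binding function $h\mapsto Jh$. By (ii), any local decision based on $S$ can be reproduced from $Z$, up to $2\varepsilon$. The cube $\Omega$ may shrink at rate $T^{-1/2}$ toward any point, including one where an auxiliary constraint binds or auxiliary identification fails.

### 3.2 The Estimator

Let $\tilde\theta$ be any measurable $\mathbb R^d$-valued function of $T$ observations such that
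$$\sup_{\theta\in\Theta}\sqrt T\,E_\theta|\tilde\theta-\theta|\le K .\tag{2}$$
It need not have a limit distribution, and it need not be defined for other sample sizes.

Take $S=\lfloor\sqrt T\tilde\theta/\eta\rfloor \bmod k_0$, coordinate by coordinate. To choose $\theta_*$, round $\tilde\theta$ to a uniformly shifted cubic lattice of mesh $b/\sqrt T$, and project the result on $\Theta$. The constants $\eta,k_0,b$ are given in the proof. Matching $Z$ with its binding function gives
$$\hat\theta=\theta_*+J^{-1}Z/\sqrt T .\tag{3}$$
Like FUNC, this is one Newton step and is not constrained to the parameter space. The discretized starting value is Le Cam's device. The random shift, used for a similar purpose by Impagliazzo, Lei, Pitassi and Sorrell (2022), makes it nearly independent of the data.

Let $d_{BL}$ be the distance between laws defined by 1-Lipschitz functions bounded by 1.

**Theorem 2:** Let $\varepsilon\in(0,1)$. There are tuning constants and numbers $a,T_0,C$, depending only on $(\varepsilon,d,K)$, such that the following holds under A0–A3 and (2), for every $T\ge T_0$. The estimator (3) uses at most $C$ simulations and evaluations of $\tilde\theta$. Moreover:

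(i) For every $\theta\in\Theta$, the law of $\big(J,\sqrt T J^{1/2}(\hat\theta-\theta)\big)$ is within $\varepsilon$ in total variation of $\mathcal L(J)\otimes\mathcal N(0,I_d)$.

(ii) Let $\theta$ be uniform on any axis-parallel cube $\Omega\subset\Theta$ of side at least $a/\sqrt T$. There are a random vector $D$ and a standard normal vector $\xi'$, with $\xi'$ independent of $(J,D)$, such that
$$d_{BL}\Big(\mathcal L\big(\sqrt T(\tilde\theta-\theta)\big),\ \mathcal L\big(J^{-1/2}\xi'+D\big)\Big)\le\varepsilon .$$

(iii) For such $\Omega$, and every 1-Lipschitz loss $w:\mathbb R^d\to[0,1]$ with convex symmetric sublevel sets,
$$\frac1{|\Omega|}\int_\Omega E_\theta w\big(\sqrt T(\hat\theta-\theta)\big)d\theta\le\frac1{|\Omega|}\int_\Omega E_\theta w\big(\sqrt T(\tilde\theta-\theta)\big)d\theta+2\varepsilon .$$

If $\varepsilon$ tends to zero slowly enough with $T$, the number of calls grows as slowly as we wish. The regions $\{\theta:T(\hat\theta-\theta)'J(\hat\theta-\theta)\le\chi^2_{d,1-\alpha}\}$ then have coverage tending to $1-\alpha$ uniformly on $\Theta$.

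### 3.3 Polynomial Cost for Stable Statistics

The constants above come from a compactness argument. Explicit ones are available if a few observations may be sacrificed.

Keep $n$ blocks of length $\lfloor T/n\rfloor-g$, separated by gaps of length $g$. Overwrite the other observations, of which there are at most $n(g+1)$, with those of an independent path simulated at $\theta_*$. Let $S^\circ$ be the value of $S$ on the resulting sample.

**Theorem 3:** Assume A0–A2, fix $d$, and let $\varepsilon\in(0,1)$ and $M\ge1$. There is a procedure for which $n$, $g$ and the expected number of calls are bounded by a polynomial in $(k,K,M,1/\varepsilon)$, with the following property. For every $T\ge2n(g+1)$, every $S$ with at most $k$ values and every $\theta_*\in\Theta$, it trains a positive definite $J$ and a statistic $Z$ such that, with probability at least $1-\varepsilon$, some kernel $\kappa$ satisfies
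$$\sup_h\|\mathcal L_h(Z,S^\circ)-\mathcal N(Jh,J)\otimes\kappa\|_{TV}\le\varepsilon .$$

The bound in Theorem 1(ii) therefore holds at every $\theta_*$, with the additional error $\sup_h\|\mathcal L_h(S)-\mathcal L_h(S^\circ)\|_{TV}$. For independent observations this error is at most $KM\sqrt{n(g+1)/T}$, whatever $S$ is, by (A.1) below.

## 4 Illustrative Examples

In both examples $\Theta=[-\frac12,\frac12]$, and the $x_t\in\{-1,1\}$ are independent with mean $\theta$. The models are indexed by a lookup table $\chi$, which a procedure can learn about only through the data and its calls. The complete likelihood ratio is $\prod_t(1+\theta x_t)$, and states two or more periods apart are independent. Hence A0–A2 hold with an absolute constant $K$.

### 4.1 A Hidden Sign

Let $\tau_t$ be independent fair signs, and let $\chi:\{1,\dots,2Q\}\to\{-1,1\}$ take each value $Q$ times. Draw $c_t$ uniformly from $\chi^{-1}(\tau_t)$. Set
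$$z_t=(\tau_t,\tau_{t+1},x_t,c_t),\qquad y_t=(\tau_tx_t,\ \tau_t\tau_{t+1},\ c_t).$$
Assumption A3 holds with $\zeta=\tau_1$.

The first two coordinates reveal the sequence $(x_t)$ up to one common sign, a mechanism related to the example of Kaijser (1975). Thus $S=\mathbf 1\{|\sum_tx_t|>\sqrt T\}$ is easy to compute. Near $\theta=0$ it carries information about $|h|$, while the sign of $h$ is inaccessible.

### 4.2 A Chain That Cannot Be Spliced

Now let $\tau_t$ be independent and uniform on $\{1,\dots,Q\}$. For a table $\chi$ with values in $\{1,\dots,Q\}$, set
$$z_t=(\tau_t,\tau_{t+1},x_t),\qquad y_t=(\tau_t,\tau_{t+1},\chi(z_t)).$$
Here $I(z_0;z_1)=\log Q$ is unbounded.

On sequences that the model can generate, $S$ decodes the $x_t$, breaking ties arbitrarily, and returns $\lfloor\sum_tx_t/(10\sqrt T)\rfloor\bmod 2$. On other sequences it returns 0.

**Proposition 3:** Take $d=1$, $k=2$, $M=20$, $\varepsilon=1/20$ and a sufficiently large absolute $K$. Consider procedures whose number of calls is bounded by a function of $T$ alone. For all large $T$:

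(a) No such procedure satisfies, in all models obeying A0–A3, both bounds of Theorem 1 at every $\theta_*$, each with probability at least $1-\varepsilon$.

(b) No such procedure satisfies conclusions (i) and (ii) of Theorem 1, with $\Omega=[0,\frac14]$, in all models obeying A0–A2.

The first construction also explains our benchmark. Suppose that only $c_t$ is observed and that it encodes $x_t$. The Fisher information per observation is at least 1. Yet the coupling in the proof of (a) shows that, for large $Q$ and a random table, a bounded number of simulations gives no access to it. A uniform theorem must therefore measure information relative to a procedure that is supplied.

## 5 Conclusion

FR show that the non-normality of a constrained auxiliary estimator can be removed without giving up information. Under A0–A3 the same holds, on local average and up to any tolerance, for every uniformly $\sqrt T$-consistent estimator. The repair needs only a bounded number of simulations and evaluations of that estimator.

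These are results about what is possible. The constants in Theorems 1 and 2 are not explicit, and the polynomial in Theorem 3 has high degree. Whether Theorem 1 holds at polynomial cost remains open.

## Appendix: Proofs of Main Results

Constants $C$ may change from line to line. We use three standard facts.

*Smoothness of statistics.* Let $p_\theta$ now be the density of any statistic of $t$ consecutive states, and let $\sigma_\theta=t^{-1/2}\nabla\log p_\theta$. The ratios $\nabla p_\theta/p_\theta$ and $\nabla^2p_\theta/p_\theta$ are conditional expectations of their complete-data counterparts. They therefore obey the bounds in A1. Differentiating $\sqrt{p_\theta}$ and $\sigma_\theta\sqrt{p_\theta}$ along a segment gives
$$\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le K\sqrt t\,|\theta-\theta'|,\qquad \|\sigma_\theta\sqrt{p_\theta}-\sigma_{\theta'}\sqrt{p_{\theta'}}\|_2\le2K^2\sqrt t\,|\theta-\theta'| .\tag{A.1}$$
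The first bound also controls total variation. In addition, $\|\sigma_\theta-[\sigma_\theta]_L\|_{L^2(P_\theta)}\le K^2/L$.

*Variances.* Let $G_j=\gamma(z_{(j-1)t'},\dots,z_{(j-1)t'+t})$, where $t'=t$ or $t'=t+\lceil\sqrt t\rceil$. Davydov's (1968) inequality bounds a covariance by $C\beta^{1/2}$ times the product of the $L^4$ norms, where $\beta$ is the mixing coefficient. By A2,
$$E\Big|n^{-1/2}\sum_{j=1}^n\big(v(G_j)-Ev\big)\Big|^2\le3\|v\|_2^2+Ce^{-\sqrt t/(2K)}\|v\|_4^2 .\tag{A.2}$$
When $t'=t+\lceil\sqrt t\rceil$, the factor 3 can be replaced by 1.

*Normal approximation.* Let $v_j$ be i.i.d. with $|v_j|\le L$ and covariance $V$. For any Borel set $F$, the map $x\mapsto P(x+\rho\xi\in F)$ has third derivatives bounded by $C_d\rho^{-3}$. Lindeberg's replacement argument gives
$$\Big\|\mathcal L\Big(n^{-1/2}\sum_j(v_j-Ev_j)+\rho\xi\Big)-\mathcal N(0,V+\rho^2I_d)\Big\|_{TV}\le\frac{C_dL^3}{\rho^3\sqrt n}.\tag{A.3}$$
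Also, two Gaussian laws with covariances at least $\rho^2I_d$ are within $C_d(|\Delta\text{mean}|/\rho+\|\Delta\text{covariance}\|/\rho^2)$ in total variation.

### Proof of Proposition 1

*Step 1: product measures.* Fix a value $s$ and a position $i$, and put $f=\mathbf 1\{S=s\}$. Write $f_w\in L^2(\bar P)$ for $f$ as a function of block $i$, when the other blocks equal $w$.

Let $\mathcal A:L^2(\bar P^{m-1})\to L^2(\bar P)$ be the operator with kernel $f$, so that $\mathcal A\mathcal A^*=E_w[f_w\otimes f_w]$. Let $E_U$ be conditional expectation given $U$ under $\bar P$. For each template $w_b$, the function $f_{w_b}$ is a function of $U$, so $(I-E_U)f_{w_b}=0$. Hence
$$\|(I-E_U)\mathcal A\|_{op}^2=\|(I-E_U)\mathcal A\mathcal A^*(I-E_U)\|_{op}\le\Big\|E_w[f_w\otimes f_w]-\frac1B\sum_bf_{w_b}\otimes f_{w_b}\Big\|_{HS}.$$
The right side has second moment at most $1/B$. This is the column-sampling bound of Drineas, Kannan and Mahoney (2006), used here as a weak regularity lemma in the sense of Frieze and Kannan (1999).

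Given $\eta'>0$, choose $B$ so that, with probability at least $1-\eta$, all $mk$ operator norms are at most $\eta'$. Put $\kappa(s|X)=E_{\bar P^m}[f\,|\,X]$, where $X=(X_1,\dots,X_m)$.

For functions $0\le a_i\le\Lambda$ of single blocks,
$$\int\kappa(s|X)\prod_ia_i\,d\bar P^m=\int f\prod_iE_Ua_i\,d\bar P^m .$$
Replacing one factor at a time therefore gives
$$\Big|\int\big(f-\kappa(s|X)\big)\prod_ia_i(Y_i)\,d\bar P^m\Big|\le m\Lambda^m\eta' .\tag{A.4}$$

*Step 2: the law of the sample.* Let $\theta$ be a grid point. At each block boundary, draw a variable $\zeta_i$ as in A3, conditionally on the two adjacent states. The sequence that alternates these variables with the blocks of states is Markov. Given all the $\zeta_i$, the blocks are thus independent, and the law of $Y_i$ depends only on $(\zeta_{i-1},\zeta_i)$.

The chain rule and data processing give $I(Y_i;(\zeta_{i-1},\zeta_i))\le2K$. Let $r_i$ be the conditional density of $Y_i$ relative to its marginal law. Then $E\log^+r_i\le2K+1$, and so $P(r_i>\lambda)\le(2K+1)/\log\lambda$.

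The marginal law of $Y_i$ is at most $N\bar P$. Apart from a measure of mass at most $m(2K+1)/\log\lambda$, the law of $(Y_1,\dots,Y_m)$ is therefore a mixture of product measures whose factors have $\bar P$-densities at most $N\lambda$. By (A.4),
$$\|\mathcal L_\theta(S)-\kappa\mathcal L_\theta(X)\|_{TV}\le\frac{m(2K+1)}{\log\lambda}+km(N\lambda)^m\eta' .$$

By (A.1), moving from the grid to any point of $\mathcal C$ adds at most $C\sqrt m\,N^{-1/d}$. Choose $N$, then $\lambda$, then $\eta'$. $\square$

### A lemma on additive scores

Consider a sequence of models satisfying A1 and A2, on convex parameter sets. Let $G_1,\dots,G_n$ be as in (A.2), with
$$t,n\to\infty,\qquad nt'\le u,\qquad nt/u\to1 .$$
Let $G$ be a statistic of $(z_0,\dots,z_u)$ that determines every $G_j$. Let $\sigma^G_\theta$ be its score divided by $\sqrt u$, and let $\sigma_\theta$ be the score of $G_1$ divided by $\sqrt t$. Define
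$$\mathcal D(\theta)=\Big\|\sigma^G_\theta-n^{-1/2}\sum_j\sigma_\theta(G_j)\Big\|_{L^2(P_\theta)} .$$

Fix a base point $\theta$, which may vary along the sequence, and put $V=\operatorname{Var}_\theta\sigma_\theta$. Let $\psi$ satisfy
$$\|\psi-\sigma_\theta\|_{L^2(P_\theta)}\to0,\qquad |\psi|\le L=O(\min(n,t)^{1/8}).$$
Set $\Psi=n^{-1/2}\sum_j(\psi(G_j)-E_\theta\psi)$. A subscript $h$ refers to $\theta_h=\theta+h/\sqrt u$.

**Lemma 1:** Uniformly over bounded $h$ with $\theta_h$ in the parameter set:

(i) $E_h\Psi=Vh+o(1)$, $\operatorname{Var}_h\psi=V+o(1)$ and $\operatorname{Var}_h\Psi=O(1)$. Also, $\Psi-Vh-n^{-1/2}\sum_j\sigma_h(G_j)\to0$ in $L^2(P_h)$.

(ii) For fixed $R$, the density $p^G_h$ of $G$ satisfies
$$\int_{|\Psi|\le R}\big|p^G_h-p^G_0e^{h'\Psi-h'Vh/2}\big|\le C_R\int_0^1\mathcal D(\theta_{xh})\,dx+o(1).$$

*Proof.* (i) Let $p_h$ be the density of $G_1$. By (A.1),
$$\|\sigma_h-\psi\|_{L^2(P_h)}\le\|\sigma_h\sqrt{p_h}-\sigma_0\sqrt{p_0}\|_2+\|\sigma_0-\psi\|_{L^2(P_0)}+L\|\sqrt{p_h}-\sqrt{p_0}\|_2\to0,$$
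and $\operatorname{Var}_h\sigma_h=V+o(1)$. This gives the claim about $\operatorname{Var}_h\psi$. It also gives
$$\nabla_hE_h\Psi=\sqrt{nt/u}\,E_h[\psi\sigma_h']=V+o(1),$$
and hence the claim about the mean. The other two claims follow from (A.2), with $v=\psi$ and $v=\psi-\sigma_h$.

(ii) Put $k_x=\exp(xh'\Psi-x^2h'Vh/2)$. Then
$$\frac{d}{dx}\frac{p^G_{xh}}{k_x}=h'\big(\sigma^G_{xh}-\Psi+xVh\big)\frac{p^G_{xh}}{k_x}.$$
On $\{|\Psi|\le R\}$ the ratio $k_1/k_x$ is bounded. Multiply by $k_1$, integrate over $x$ and over this set, and use the last claim of (i). $\square$

### Proof of Proposition 2

In Steps 1 and 2, all $o(1)$ terms are uniform over models, functions $X_i$ and parameter values.

*Step 1: lower and upper bounds.* Take $G=X_{1:u}$. Let the $G_j$ be runs of length $t$, with spacing $t'=t+\lceil\sqrt t\rceil$ and $n=\lfloor u/t'\rfloor$.

The score of $G_j$ is the conditional expectation of the score of $G$. The two terms defining $\mathcal D$ therefore have inner product $\sqrt{nt/u}\,e_t$. By (A.2),
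$$0\le\mathcal D^2\le e_u-e_t+o(1)\qquad(t\to\infty,\ u/t\to\infty).\tag{A.5}$$
This is a mixing version of the superadditivity of Fisher information (cf. Carlen, 1991).

For the upper bound, define
$$F_t=E\Big[t^{-1/2}\sum_{i=1}^t\nabla\log q_\theta(z_i|z_{i-1})\,\Big|\,z_0,X_{1:t},z_t\Big],\qquad\bar e_t=E|F_t|^2\le2K^2 .$$
Cut a path into segments, and condition on all the $X_i$ and on the states at the cuts. The segments are then independent. The conditional mean of the summed transition scores is the sum of the corresponding conditional means for the segments, and these are martingale differences.

Hiding the interior cut states can only reduce the second moment. Hence $t\bar e_t$ is subadditive, and $\bar e_u\le\bar e_t+2K^2t/u$. The score of $z_{1:u}$ differs from the sum of transition scores only in its first term, so $\sqrt{e_u}\le\sqrt{\bar e_u}+3K/\sqrt u$. With (A.5),
$$e_t-o(1)\le e_u\le\bar e_t+o(1)\qquad(t\to\infty,\ u/t\to\infty).\tag{A.6}$$

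If $u=\nu t$, let $\tilde F=\nu^{-1/2}\sum_{j\le\nu}F_t^{(j)}$, where $F_t^{(j)}$ is the copy of $F_t$ on segment $j$. Then $F_u=E[\tilde F|z_0,X_{1:u},z_u]$, so
$$E|\tilde F-F_u|^2=\bar e_t-\bar e_u .\tag{A.7}$$

*Step 2: choice of scale.* The average of $\bar e_t-e_t$ over $\Theta$ lies in $[-K^2,2K^2]$. Among $t=\nu,\nu^2,\dots,\nu^\nu$ there is therefore one for which this average falls by at most $3K^2/\nu$ between $t$ and $u=\nu t$. By (A.5) and (A.7), the functions $\bar e_t-\bar e_u$ and $\mathcal D^2$ then tend to zero in mean over $\Theta$, as $\nu\to\infty$.

We claim that $(\bar e_t-e_t)_+$ also tends to zero in mean, uniformly over models. The proposition then follows from (A.6), applied to all $m,r\ge\nu^{\nu+1}$.

Suppose the claim fails along a sequence of models. Then there is $c>0$ such that $\{\bar e_t-e_t\ge c\}$ has measure bounded away from zero. By Fubini's theorem, Markov's inequality and a diagonal argument, we can choose $\theta=\theta_\nu$ in this set so that $\sqrt u\operatorname{dist}(\theta,\partial\Theta)\to\infty$ and
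$$\bar e_t(\theta)-\bar e_u(\theta)\to0,\qquad\int_0^1\mathcal D(\theta_{xh})\,dx\to0\quad\text{for every }h\in\mathbb Q^d .\tag{A.8}$$
From now on, probabilities are under this $\theta$.

*Step 3: two Gaussian experiments.* Apply Lemma 1 to $G=X_{1:u}$, taking for $\psi$ the score of a run truncated at $\nu^{1/8}$. Call the resulting objects $\Psi$ and $V$.

Apply the lemma also to $\bar G=(X_{1:u},z_0,z_t,\dots,z_u)$, with $t'=t$, $n=\nu$, $\bar G_1=(z_0,X_{1:t},z_t)$ and the same truncation. Call the resulting objects $\bar\Psi$ and $\bar V$. The normalized scores of $\bar G$ and $\bar G_1$ are
$$\tilde F+u^{-1/2}\nabla\log\pi_\theta(z_0)\qquad\text{and}\qquad F_t+t^{-1/2}\nabla\log\pi_\theta(z_0).$$
By (A.2), the function $\mathcal D$ for this second application tends to zero uniformly. Lemma 1(i), (A.7) and (A.8) give
$$\|\bar\Psi-F_u\|_2\to0 .\tag{A.9}$$

Let $\Gamma_\nu$ be the conditional law of $\bar\Psi$ given $X_{1:u}$. Second moments are bounded, so along a subsequence $(\Psi,\Gamma_\nu)$ converges in law to some $(\Psi_\infty,\Gamma)$. We may also assume that $V$ and $\bar V$ converge, and we keep the same letters for the limits. These satisfy $\operatorname{tr}(\bar V-V)\ge c$.

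Fix a rational $h$. Let $\Lambda_h$ and $\bar\Lambda_h$ be the likelihood ratios of $G$ and $\bar G$, so that $\Lambda_h=E[\bar\Lambda_h|X_{1:u}]$. Lemma 1(ii) and (A.8) give $\Lambda_h-e^{h'\Psi-h'Vh/2}\to0$ in probability.

Let $\chi_R(x)=\min\{1,(2-|x|/R)_+\}$. Lemma 1 for $\bar G$ gives $P_h(|\bar\Psi|>R)\le C_h/R^2$, and hence
$$E\Big|\Lambda_h-\int\chi_R(x)e^{h'x-h'\bar Vh/2}\,\Gamma_\nu(dx)\Big|\le C_h/R^2+o(1).$$
Let $\nu\to\infty$ and then $R\to\infty$. Almost surely, for all rational $h$,
$$\int e^{h'x}\,\Gamma(dx)=\exp\big(h'\Psi_\infty+h'(\bar V-V)h/2\big).$$
Thus $\Gamma=\mathcal N(\Psi_\infty,\bar V-V)$. Its covariance is nonzero, so it has no atoms. It follows that
$$E\sup_x\Gamma_\nu\{x':|x'-x|\le\delta_\nu\}\to0\qquad\text{whenever }\delta_\nu\to0 .\tag{A.10}$$

*Step 4: contradiction.* Remove the first and last summands of $\bar\Psi$, and call the result $\bar\Psi^\circ$. The change is at most $4\nu^{-3/8}$, and $\bar\Psi^\circ$ is a function of the interior $z_{1:u-1}$. On the other hand, $F_u$ is a function of $X_{1:u-1}$ and the ends $(z_0,z_u)$.

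By (A.9), for some $\delta_\nu\to0$ the event $\mathcal E=\{|\bar\Psi^\circ-F_u|\le\delta_\nu\}$ has probability tending to 1.

Let $P^\times$ be the law under which the interior and the ends are independent, with their original marginals. Then
$$P^\times(\mathcal E)\le E\sup_xP\big(|\bar\Psi^\circ-x|\le\delta_\nu\,\big|\,X_{1:u-1}\big)\le E\sup_xP\big(|\bar\Psi^\circ-x|\le\delta_\nu\,\big|\,X_{1:u}\big),$$
which tends to zero by (A.10). Consequently,
$$I\big((z_0,z_u);z_{1:u-1}\big)\ge P(\mathcal E)\log\frac1{P^\times(\mathcal E)}-\log2\to\infty .$$
But the chain rule and the Markov property bound this information by $I(z_0;z_1)+I(z_{u-1};z_u)\le2K$. $\square$

### Proof of Theorem 1

Fix $\rho=\varepsilon/(4M)$ and let $\nu\to\infty$, with $T\ge m^2$ and $a=\nu\sqrt m$. Take $N$ and $B$ from Proposition 1 with $\eta=1/\nu$. All $o(1)$ terms below are uniform over models, $S$ and $T$.

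The blocks of $\ell$ states form a Markov chain. In the parameter $\sqrt\ell\,\theta$ this chain satisfies A1–A3 with the same $K$, and each cell satisfies A0. We use Lemma 1 for this chain, with $t=n=\nu$, $t'=\nu'$, $u=m$ and $G=X_{1:m}$. Since $m\ell/T\to1$, (A.1) lets us interchange the local scales $\sqrt{m\ell}$ and $\sqrt T$ at a cost $o(1)$ in total variation.

*Training.* Let $p_0$ and $\sigma$ be the probability vector and normalized score of a run at $\theta_*$. Put $L=\nu^{1/8}$ and $\hat v_i=2(\sqrt{\hat p_i}-\sqrt{\hat p_0})/\tau_i$.

A run has at most $k^{mB\nu}$ values, so $E\|\sqrt{\hat p_i}-\sqrt{p_i}\|_2^2\le k^{mB\nu}/B'$. By (A.1), the finite-difference bias is $O(1/\nu)$. For $B'$ large enough, with probability $1-o(1)$,
$$\|\hat v-\sigma\sqrt{p_0}\|_2=o(1),\qquad L\|\sqrt{\hat p_0}-\sqrt{p_0}\|_2=o(1).$$
Projection is a contraction, so $|\psi-[\sigma]_L|\sqrt{\hat p_0}\le|\hat v-[\sigma]_L\sqrt{\hat p_0}|$. Hence
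$$\|\psi-\sigma\|_{L^2(P_0)}\le\|\hat v-\sigma\sqrt{p_0}\|_2+2K^2/L+3L\|\sqrt{\hat p_0}-\sqrt{p_0}\|_2=o(1).$$

Increasing $B'$ also gives $\sqrt\nu|\hat\mu-E_0\psi|=o(1)$ and $\hat V=V+o(1)$. As $\rho$ is fixed, we may take $Z=\Psi+\rho\xi$ and $J=V+\rho^2I_d$, at a cost $o(1)$ in total variation.

*Part (i).* By A2, the $\nu$ observed runs are within $o(1)$ of independent runs. Lemma 1(i) and (A.3) show that $\mathcal L_h(Z)$ is within $o(1)$ of $\mathcal N(Vh,J)$. The latter is within $\rho M/2\le\varepsilon/8$ of $\mathcal N(Jh,J)$.

*Part (ii).* The cells contained in $\Omega$ cover all but a proportion $o(1)$ of it. Fix such a cell and its templates, which do not depend on the position of $\theta_*$ in the cell. For all but a proportion $o(1)$ of these positions, the ball of radius $2M/\sqrt T$ about $\theta_*$ lies in the cell.

Proposition 2 and (A.5) show that $\mathcal D^2$ has average $o(1)$ over the cell. This is where uniformity over alphabets is needed. Fix a finite net of $\{|h|\le M\}$, not depending on $\nu$. By Fubini's theorem and Markov's inequality, for all but a proportion $o(1)$ of the positions,
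$$\int_0^1\mathcal D(\theta_{xh})\,dx=o(1)\qquad\text{for every }h\text{ in the net}.$$

Let $\kappa_1$ be the conditional law of $G$ given $Z$ under $h=0$. Let $\tilde P_h$ be the law of $(Z,G)$ when the data follow $h$ and $\xi$ has mean $\rho h$. This change does not affect the law of $G$. By Lemma 1(ii), on the set $\{|Z|\le R,\ |\Psi|\le R\}$ the measures
$$\tilde P_h\qquad\text{and}\qquad e^{h'Z-h'Jh/2}\tilde P_0$$
differ by $o(1)$ in total variation. By the proof of (i), $\tilde P_0$ is within $o(1)$ of $\mathcal N(0,J)\otimes\kappa_1$. On the same set, the second measure is therefore within $o(1)$ of $\mathcal N(Jh,J)\otimes\kappa_1$.

The set has $\tilde P_h$-probability at least $1-C_M/R^2$. Hence, on the net,
$$\|\mathcal L_h(G)-\kappa_1\mathcal N(Jh,J)\|_{TV}\le C_M/R^2+o(1).$$
Both laws are Lipschitz in $h$, with a constant depending only on $K$. Take $R$ large and the net fine, and compose $\kappa_1$ with the kernel of Proposition 1.

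Finally, fix $\nu$ large enough. The number of calls is a function of $d$ and the tuning constants alone. $\square$

### Proof of Theorem 2

Let $\eta$ be a small multiple of $\varepsilon$, with a factor depending only on $d$. Put
$$b=K/\eta,\qquad k_0=\lceil8b/\eta\rceil,\qquad M=\sqrt d\,b .$$
Apply Theorem 1 with tolerance $\eta$ and $k=k_0^d$, and enlarge $a$ so that $a\ge b/\eta$. Constants in $O(\eta)$ depend only on $d$.

(i) Given $\tilde\theta$, the random lattice rounds $\tilde\theta$ and $\theta$ differently with probability at most $\sqrt{dT}|\tilde\theta-\theta|/b$. By (2), at a cost $O(\eta)$ we may compute $\theta_*$ from the true $\theta$. It is then independent of the data and lies within $M/\sqrt T$ of $\theta$. Since $\sqrt T(\hat\theta-\theta)=J^{-1}Z-h$, Theorem 1(i) gives the claim.

(ii) The offset $h$ of $\theta$ from its lattice point, multiplied by $\sqrt T$, is uniform on $H=[-b/2,b/2]^d$ and independent of $\theta$. At a further cost $O(b/a)=O(\eta)$, we may therefore take $\theta_*$ uniform on $\Omega$ and $h$ independent and uniform on $H$, and disregard the event $\theta_*+H/\sqrt T\not\subset\Theta$. Condition on a value of $\theta_*$ and a training outcome for which Theorem 1(ii) holds.

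For each $h\in H$, every coordinate of $\sqrt T(\tilde\theta-\theta_*)$ is at most $2b$ in absolute value, with probability at least $1-\eta$. On that event, $S$ and $\theta_*$ determine this vector to within $\sqrt d\,\eta$. Thus there is a randomization $W$ of an observation $Y\sim\mathcal N(h,J^{-1})$ such that
$$d_{BL}\big(\mathcal L_h(W),\mathcal L_h(\sqrt T(\tilde\theta-\theta_*))\big)=O(\eta)\qquad\text{for all }h\in H .\tag{A.11}$$

We next bound $J$ from below. Let $v$ be a unit eigenvector of $J$ with eigenvalue $\lambda$. Use the test function $x\mapsto[v'x]_1$ at $h=\pm5Kv$. By (2) and Markov's inequality, its two expectations at $\sqrt T(\tilde\theta-\theta_*)$ differ by at least 1. By (A.11), those at $W$ differ by at least $1/2$. The total variation between the two Gaussian laws bounds this difference by $10K\sqrt\lambda$. Hence $\lambda\ge(20K)^{-2}$.

Write $Y=h+J^{-1/2}\xi'$. Given $\xi'$, the vector $Y$ is uniform on a translate of $H$. Its joint law with $\xi'$ is therefore within $20dK/b=O(\eta)$ of the law under which $Y$ is uniform on $H$ and independent of $\xi'$. Under the latter law, $D=W-Y$ is independent of $\xi'$. Since
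$$W-h=J^{-1/2}\xi'+(W-Y),$$
the claim follows from (A.11), on averaging over $h$, $\theta_*$ and the training.

(iii) Anderson's (1955) lemma states that $Ew(J^{-1/2}\xi'+x)\ge Ew(J^{-1/2}\xi')$ for fixed $J$ and $x$. Apply it conditionally on $(J,D)$, and use (i) and (ii). $\square$

### Proof of Theorem 3

Let $\delta$ be a small multiple of $\varepsilon$, with a factor depending only on $d$. Put
$$A=MK/\delta,\quad L=A^2,\quad\rho=1/A,\quad n=\lceil A^{20}\rceil,\quad g=\lceil K\log(nK/\delta)\rceil .$$
Constants in $O(\cdot)$ depend only on $d$.

By A2, at a cost $\delta$ we may treat the retained blocks $Y_1,\dots,Y_n$ as independent. Write $P_h$ for their common law. Norms of functions of a block are under $P_0$. With $s=\sqrt{n/T}\,\nabla\log p_{\theta_*}$, (A.1) gives
$$\sqrt{p_h}-\sqrt{p_0}=\frac{h's}{2\sqrt n}\sqrt{p_0}+r_h,\qquad\|s\|_4\le K,\qquad\Big(\int r_h^2\Big)^{1/2}\le\frac{K^2M^2}{n}.\tag{A.12}$$

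*The procedure.* For a function $\psi$ of a block with $|\psi|\le L$, define the auxiliary model
$$dQ_h\propto e^{h'\psi/\sqrt n}\,dP_0 .$$
It satisfies $Q_h\ge P_0/2$, and it can be simulated by rejection with acceptance probability at least $1/2$.

Let $Z'=n^{-1/2}\sum_j\psi(Y_j)+\rho\xi$. Cover the ball of radius $\sqrt nL+1$ by a cubic grid of mesh $\delta\rho$. Let $W$ record $S^\circ$ and the grid cube containing $Z'$, with one extra value for points outside the grid. Then $W$ has polynomially many values.

Start from $\psi=0$. In each round, and for every $h$ in a $\delta/L$-net of the admissible set, estimate the laws of $W$ under $P_h^n$ and $Q_h^n$ by simulation, each to accuracy $\delta/2$ in total variation. Stop if all the estimated distances are at most $3\delta$. Otherwise the estimates supply an $h$ and an indicator function $F$ of $W$ with
$$\Delta:=E_{P_h^n}F-E_{Q_h^n}F\ge2\delta .$$

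To update $\psi$, draw $x$ uniformly on $[0,1]$ and a position $i$ uniformly. Draw the other blocks independently from $R_x=xP_h+(1-x)Q_h$, together with $\xi$ and the overwritten observations. Let $f(Y)$ be the mean of $F$ when the block $Y$ is placed in position $i$, and put $\phi=\sqrt n(f-E_0f)$.

For each such draw, subtract from the value of $F$ at $Y$ its value at an independent $P_0$-block, and multiply by $\sqrt n$. Averaging over $B$ stored draws gives $\hat\phi$, with $E\|\hat\phi-\phi\|_2^2\le n/B$. We require $\|\hat\phi-\phi\|_2\le1/L$, and update
$$\psi\leftarrow\Big[\psi+\frac{\delta}{4M^2}\,h\hat\phi\Big]_L .$$

*Termination.* Let $f_x$ be the version of $f$ conditional on $x$. Under $R_x^n$, the variables $E[F|Y_i]-EF$ are orthogonal projections of $F-EF$, so their variances sum to at most $1/4$. Hence $\operatorname{Var}_{R_x}f_x\le1/(4n)$. Since $R_x\ge(1-x)P_0/2$, integration over $x$ gives $\|\phi\|_2\le\sqrt2$. Also $|\phi|\le\sqrt n$.

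Differentiating $E_{R_x^n}F$ in $x$ gives $\Delta=\sqrt n\int\phi\,d(P_h-Q_h)$. Write
$$p_h-p_0=2\sqrt{p_0}\,(\sqrt{p_h}-\sqrt{p_0})+(\sqrt{p_h}-\sqrt{p_0})^2 .$$
By (A.12), the two bounds on $\phi$ and the Cauchy–Schwarz inequality,
$$\sqrt n\int\phi\,dP_h=E_0[\phi\,h's]+O\big(K^2M^2/\sqrt n+K^4M^4/n\big).$$
Expanding the exponential gives $\sqrt n\int\phi\,dQ_h=E_0[\phi\,h'\psi]+O(M^2L^2/\sqrt n)$.

Put $\bar s=[s]_L$, so that $\|s-\bar s\|_2\le K^2/L$. As long as $\|\bar s-\psi\|_2\le K$, which holds initially,
$$E_0[\hat\phi\,h'(\bar s-\psi)]\ge2\delta-O(\delta^2)\ge\delta,\qquad\|\hat\phi\|_2\le2 .$$
Projection is a contraction that fixes $\bar s$. Each update therefore lowers $\|\bar s-\psi\|_2^2$ by at least $\delta^2/(4M^2)$, and there are at most $4A^2$ updates. We stop the procedure at this number in any case.

By Chebyshev's inequality, polynomially many simulations give all the stated accuracies with probability at least $1-\varepsilon/2$. To evaluate $\psi$ at a new block, we pass once through the stored rounds. Each round needs one call per stored draw, and the previous value of $\psi$ at that block. The total cost is therefore polynomial.

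*Conclusion.* At termination, the two laws of $W$ are within $4\delta$ on the net. Given the sample, $Z'$ is Gaussian with covariance $\rho^2I_d$. It leaves the grid with probability $O(\delta)$, and redrawing it uniformly within its grid cube changes its law by $O(\delta)$. So the laws of $(Z',S^\circ)$ under $P_h^n$ and $Q_h^n$ are within $O(\delta)$.

Estimate $E_0\psi$ by $\hat\mu$ to accuracy $\delta\rho/\sqrt n$, and $V=\operatorname{Var}_0\psi$ by a sample covariance $\hat V$ to accuracy $\delta\rho^2$, with failure probability at most $\varepsilon/2$. Put $Z=Z'-\sqrt n\hat\mu$ and $J=\hat V+\rho^2I_d$.

Under $Q_h^n$, give $\xi$ the mean $\rho h$, at a cost $O(\delta)$. The likelihood ratio with respect to $h=0$ is now proportional to $e^{h'Z}$. Hence the conditional law $\kappa$ of $S^\circ$ given $Z$ does not depend on $h$. Moreover,
$$\sqrt n(E_{Q_h}\psi-E_0\psi)=Vh+O(M^2L^3/\sqrt n),\qquad\operatorname{Var}_{Q_h}\psi=V+O(ML^3/\sqrt n).$$
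These errors are $O(\delta\rho)$ and $O(\delta\rho^2)$, and $L^3/(\rho^3\sqrt n)\le\delta$. By (A.3), the law of $Z$ is within $O(\delta)$ of $\mathcal N(Jh,J)$.

This proves the result on the net. Both laws in the statement are $O(L)$-Lipschitz in $h$, so it holds for all admissible $h$. $\square$

### Proof of Proposition 3

Suppose both bounds of Theorem 1 hold, each with probability at least $1-\varepsilon$. Suppose also that the laws of $S$ at two points of an interval $[h_1,h_2]$ are at least $1/2$ apart.

When both bounds hold, $\mathcal N(Jh_1,J)$ and $\mathcal N(Jh_2,J)$ are at least $1/2-2\varepsilon$ apart. The unconditional probability of $\{Z>J(h_1+h_2)/2\}$ therefore increases between $h_1$ and $h_2$ by at least
$$(1-2\varepsilon)(1/2-4\varepsilon)-2\varepsilon=0.17 .\tag{A.13}$$
This remains true after averaging over tables $\chi$. In each example we contradict it by drawing $\chi$ uniformly and letting $Q\to\infty$, with $T$ fixed and large.

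(a) In Section 4.1 take $\theta_*=0$ and $[h_1,h_2]=[-3,3]$. The probabilities of $\{S=1\}$ at $h=0$ and $h=3$ tend to approximately $0.32$ and $0.98$, so (A.13) applies.

Let the procedure see at most $q$ observations, real or simulated. Given the past and the hidden signs, a new label $c_t$ repeats an earlier label with probability at most $q/Q$. Otherwise it is uniform on the unused labels. The labels can thus be coupled, with error at most $q^2/Q$, to independent uniform variables that are unrelated to everything else.

The remaining coordinates are invariant under $(\tau,x)\mapsto(-\tau,-x)$, and $S$ is a known function of them. The laws of $(J,Z)$ at $h=3$ and $h=-3$ are therefore within $2q^2/Q$. This contradicts (A.13).

(b) In Section 4.2 take $\theta_*$ uniform on $[0,\frac14]$ and $[h_1,h_2]=[0,20]$. Two points of this interval place the mean of $\sum_tx_t/\sqrt T$ at the centers of consecutive intervals of length 10. By Chebyshev's inequality, (A.13) applies.

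As $Q\to\infty$, with probability tending to one, all the generated $\tau_t$ are distinct and decoding is unambiguous. The displayed values $\chi(z_t)$ are then asymptotically independent uniform variables, unrelated to the $x_t$. Each attempt to submit a valid triple that has not been displayed succeeds with probability $O(1/Q)$.

In the limit, the only valid sequences of length $T$ that can be submitted are thus the observed sample and the simulated paths. The output of the procedure then depends on the true parameter only through the observed value of $S$. By the Berry–Esseen theorem, the laws of this value at $h=0$ and $h=20$ differ by $o(1)$ as $T\to\infty$, uniformly in $\theta_*$. This contradicts (A.13). $\square$
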